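# Expanding Level Sets toward the Transient Stability Boundary: Limit Sets and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A level set of an energy function estimates the stability boundary of a power system, and the backward flow improves the estimate. The main theorem of Yang, Liu, Wei and Wang states that a level set through a boundary equilibrium approaches certain stable manifolds pointwise. We keep their assumptions on the dynamics: the boundary equilibria are hyperbolic, have transversal manifolds, and attract all boundary trajectories. We determine the exact limit of the expanded level set within the closed stability region. Convergence is two-sided, exponential and uniform on compact sets, with an exponent given by eigenvalues. For an energy function this holds at every level above that of the stable equilibrium. For an arbitrary continuous function it holds at all but countably many such levels. On the stable manifold of a type-1 equilibrium above the level, the exponent is exactly the unstable eigenvalue $\lambda$. If the level passes through that equilibrium and the energy function is nondegenerate there, the exponent rises to at least $\lambda+\mu$, where $\mu$ is the slowest stable decay rate. The same rates govern the critical clearing time error at a transversal exit. Without transversality of the manifolds, even pointwise convergence can fail.

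## I. INTRODUCTION

Transient stability assessment asks whether a post-fault state lies in the stability region of the operating point. Direct methods answer by comparing an energy function with a critical level. Global methods keep the whole level set inside the region. Local methods, such as PEBS [2] and BCU [3], use a higher, fault-dependent level and approximate only part of the boundary.

Such estimates can be enlarged by the backward flow. This idea is due to Genesio et al. [4], was made constructive by Chiang and Thorp [5], and was studied asymptotically by Măruşter [6]. Yang et al. [1] extended it to local methods. Their main result [1, Theorem 7] takes the level through an unstable equilibrium point (UEP) on the boundary. It states that the expanded level set approaches each point in the stable manifold of each boundary UEP at or above that level.

That statement is pointwise and one-sided, and it has no rate. It needs an exact Lyapunov or energy function and a level attained at a UEP. Approximate energy functions and over-optimistic levels are left open in [1].

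Related work treats other approximation questions. Fisher and Hiskens [7] prove continuity of the boundary under parameter changes, Jones and Peet [8] construct converging inner approximations, and Wu et al. [9] compute the boundary from index-one critical elements. Exponential convergence of backward reachable sets is known for discrete-time linear systems [10].

The closest results in dynamics are of two kinds. Babin and Vishik [11] prove exponential attraction to attractors of gradient systems. With time reversed, this resembles one of our two inequalities, without our exponent. Harvey and Lawson [12] study forms pulled back by Morse–Smale gradient flows on closed manifolds. Under linearization or nonresonance hypotheses, Dang and Rivière [13] obtain rates and expansions for them in sums of eigenvalues. These are weak limits, and they do not measure the distance to the part of a level set inside one basin.

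Under the assumptions of [1] on the dynamics (Assumption 1 below), this paper makes two contributions.

1. We identify the limit of the expansion and prove two-sided, locally uniform, exponential convergence (Theorem 3). The level need not pass through a UEP. Outside a countable set of levels, no Lyapunov property is needed. An example shows that transversality cannot be removed.
2. We bound the error from both sides for UEPs of any type, and find its exact order for type 1 (Theorem 4). Here the UEP lies above the level, or on it with a nondegenerate energy function. The latter case converges strictly faster. We deduce the order of the critical clearing time (CCT) error for a transversal exit through a type-1 stable manifold (Corollary 5).

The tools are classical: invariant cones, graph transforms [14], and the inclination lemma of Palis [15], whose strong form is due to Deng [16]. For a type-1 UEP above the level, the rate is the familiar logarithmic escape-time law near a saddle.

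Section II fixes notation, and Section III states the results with examples. Section IV treats CCT estimation, Section V evaluates the exponents in two models, and Section VI concludes. Proofs are in the Appendix.

## II. NOTATION AND PRELIMINARY

Consider
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ is $C^2$ with complete flow $\phi_t$. Let $x_s$ be an asymptotically stable equilibrium with stability region $A$. The set $A$ is open and invariant, and its compact subsets are attracted to $x_s$ uniformly. Let $\mathcal U$ be the set of equilibria on $\partial A$. Stable and unstable manifolds are written $\mathcal W^s$ and $\mathcal W^u$.

**Assumption 1.**
1. Each $p\in\mathcal U$ is hyperbolic.
2. $\mathcal W^u(p)$ and $\mathcal W^s(q)$ are transversal for all $p,q\in\mathcal U$.
3. Each trajectory in $\partial A$ converges to an equilibrium.

**Theorem 1** [17] (*Structure of the stability boundary*): Under Assumption 1, $\partial A=\bigcup_{p\in\mathcal U}\mathcal W^s(p)$, and $\mathcal W^u(p)\cap A\ne\emptyset$ for every $p\in\mathcal U$.

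A lemma in [17] fails for closed orbits [18], so the Appendix repeats the short argument for equilibria.

For $p\in\mathcal U$, let $E^s$ and $E^u$ be the stable and unstable subspaces of $Df(p)$. The type of $p$ is $k(p)=\dim E^u\ge1$. With $\xi$ ranging over the eigenvalues of $Df(p)$, put
$$\lambda(p)=\min_{\operatorname{Re}\xi>0}\operatorname{Re}\xi,\qquad \mu(p)=\min_{\operatorname{Re}\xi<0}|\operatorname{Re}\xi| .$$
An empty minimum is $+\infty$. For $p,q\in\mathcal U$, write $p\to q$ if a nonconstant orbit runs from $p$ to $q$.

Throughout, $V:\mathbb R^n\to\mathbb R$ is **continuous** and $l>V(x_s)$. As in [1], let $\partial S_l=\{V=l\}$. The expanded level set is
$$\Gamma_t=\phi_{-t}(\partial S_l\cap\overline A)=\{y\in\overline A: V(\phi_t y)=l\}. \tag{2}$$
The next assumption is used only where stated. Energy functions satisfy it.

**Assumption 2.** $V$ is nonincreasing along every trajectory.

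We write $d(x,S)$ for the distance from $x$ to a set $S$. The notation $a(t)\asymp b(t)$ means that $a/b$ lies between two positive constants for large $t$.

## III. MAIN THEORETICAL RESULTS

### A. Global Properties

We first treat the whole boundary at once. Define
$$m(p)=\sup\{V(z):z\in\mathcal W^u(p)\cap A\},\qquad \Lambda_l=\bigcup_{p\in\mathcal U,\ m(p)\ge l}\mathcal W^s(p). \tag{3}$$
By Theorem 1, $m(p)\ge V(p)$, with equality under Assumption 2.

For a compact set $K$, let $\mathcal U_l(K)$ consist of the $q\in\mathcal U$ with $m(q)\ge l$ that end a chain $p_0\to\dots\to p_N=q$, where $N\ge0$ and $\mathcal W^s(p_0)$ meets $K$.

**Lemma 2** (*Properties of the limit set*): Under Assumption 1:
1. If $p\to q$, then $k(q)<k(p)$ and $m(q)\le m(p)$.
2. $\Lambda_l$ is closed. If $t_i\to\infty$, $y_i\in\Gamma_{t_i}$ and $y_i\to x$, then $x\in\Lambda_l$.
3. $\mathcal U_l(K)$ is finite.

Call $V$ *nondegenerate* at $p$ if it is $C^2$ near $p$, $\nabla V(p)=0$, and its Hessian is positive definite on $E^s$ and negative definite on $E^u$. Call $p$ *matched* if Assumption 2 holds, $V(p)=l$, and $V$ is nondegenerate at $p$. Set
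$$\rho_l(p)=\begin{cases}\lambda(p)+\mu(p),&p\text{ matched},\\ \lambda(p),&\text{otherwise},\end{cases}\qquad \rho_l(K)=\min_{p\in\mathcal U_l(K)}\rho_l(p)>0. \tag{4}$$

**Theorem 3** (*Exact limit and uniform exponential convergence*): Let Assumption 1 hold and let $K$ be compact. Suppose that Assumption 2 holds, or that $m(p)\neq l$ for all $p\in\mathcal U_l(K)$. For every $0<\rho<\rho_l(K)$ there are $C$ and $t_0$ such that, for $t\ge t_0$,
$$d(x,\Gamma_t)\le Ce^{-\rho t}\quad\text{for all }x\in\Lambda_l\cap K, \tag{5}$$
$$d(y,\Lambda_l)\le Ce^{-\rho t}\quad\text{for all }y\in\Gamma_t\cap K. \tag{6}$$

Under Assumption 2, taking $K=\{x\}$ and $l$ equal to the value at a UEP gives [1, Theorem 7]. If $A$ is bounded and $\Lambda_l\neq\emptyset$, taking $K=\overline A$ gives exponential convergence in Hausdorff distance.

Hyperbolic equilibria are isolated, so $\mathcal U$ is countable. Hence, for any continuous $V$, only countably many levels above $V(x_s)$ are excluded. This covers continuous approximate energy functions of lossy models that satisfy Assumption 1.

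**Example 1** (*Transversality cannot be removed*). The construction uses the spiralling near a saddle-focus that is familiar from Shilnikov's work. Choose smooth even functions $\beta,\chi:\mathbb R\to[0,1]$ as follows. The function $\beta$ is nonincreasing on $[0,\infty)$, with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. The function $\chi$ vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Consider
$$\dot x_1=-x_1+2\beta(x_3)\sin x_1-\chi(x_3)x_2,\qquad \dot x_2=-x_2+\chi(x_3)x_1,\qquad \dot x_3=-\sin x_3,$$
$$V=\tfrac12(x_1^2+x_2^2)-2\beta(x_3)(1-\cos x_1)+1-\cos x_3 .$$
Since $\beta\chi=0$ and $\beta'(x_3)\sin x_3\le0$,
$$\dot V\le-(x_1-2\beta\sin x_1)^2-x_2^2-\sin^2x_3 .$$
Forward trajectories are bounded and all equilibria are hyperbolic. Thus $V$ is an energy function, and parts 1) and 3) of Assumption 1 hold.

Take $x_s=(c_*,0,0)$, where $c_*=2\sin c_*>0$. In $|x_3|\le1$ the region $A$ is $\{x_1>0\}$. Put $\zeta=x_1+\mathrm jx_2$ and $\Theta(x_3)=\int_1^{x_3}\chi(s)/\sin s\,ds$. For $1\le x_3<\pi$, the quantity $\arg\zeta+\Theta(x_3)$ is conserved. There $A$ is given by
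$$\operatorname{Re}\big(\zeta e^{\mathrm j\Theta(x_3)}\big)>0,\qquad\text{with }\ \Theta(x_3)=-\log(\pi-x_3)+c_0+o(1)\ \text{ as }x_3\uparrow\pi. \tag{7}$$
So $\partial A$ contains the plane $x_3=\pi$, which is the stable manifold of the type-1 UEP $p=(0,0,\pi)$. The connection from $p$ to the type-1 UEP at the origin violates transversality.

Let $l=V(p)=2$ and $x=(1,0,\pi)$. Suppose that $y_i=(\zeta_i,z_i)\in\Gamma_{t_i}$ tends to $x$, with $t_i\to\infty$. Then $z_i<\pi$. For large $i$ the orbit of $y_i$ has $V<2$ on reaching $x_3=2$, so $x_3(t_i)>2$. The equation $V=2$ reads
$$\tfrac12|\zeta_i|^2e^{-2t_i}=1+\cos x_3(t_i),$$
whence $\pi-x_3(t_i)\sim e^{-t_i}$. Since $\tan\frac{\pi-x_3}{2}$ grows as $e^t$, we get $\pi-z_i\sim e^{-2t_i}$. Now (7) forces $\liminf\cos(2t_i+c_0)\ge0$. Therefore $d(x,\Gamma_t)$ stays away from zero along the large times with $\cos(2t+c_0)=-1$.

In this example $\partial A$ is still a union of stable manifolds. The proof in [1] invokes Assumption 1 only through that fact. Its Step 3 takes for granted that points of $\Lambda_l$ can be approximated within $\Lambda_l\setminus\overline{\partial A\setminus\Lambda_l}$, which fails here. Our proof does not rely on it.

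### B. Local Properties

The rate at a given point depends on which unstable directions lead into $A$. For $\nu>0$, consider the strong unstable manifold
$$\mathcal W^\nu(p)=\{z:|\phi_{-s}z-p|=O(e^{-\nu s})\text{ as }s\to\infty\},$$
and define
$$\lambda_A(p)=\sup\{\nu:\mathcal W^\nu(p)\cap A\ne\emptyset\},\qquad \lambda_{\overline A}(p)=\sup\{\nu:\mathcal W^\nu(p)\cap\overline A\ne\{p\}\}.$$
Both numbers are real parts of unstable eigenvalues, and $\lambda\le\lambda_A\le\lambda_{\overline A}$.

**Theorem 4** (*Order of the error at a boundary point*): Let Assumption 1 hold, $p\in\mathcal U$ and $x\in\mathcal W^s(p)$. Suppose one of the following:

- $V(p)>l$. In this case put $\delta(t)=1$.
- $p$ is matched and $x\ne p$. In this case put $\delta(t)=|\phi_tx-p|$.

Then these statements hold.

1. For every $\varepsilon>0$ and all large $t$,
$$e^{-(\lambda_{\overline A}(p)+\varepsilon)t}\delta(t)\le d(x,\Gamma_t)\le e^{-(\lambda_A(p)-\varepsilon)t}\delta(t). \tag{8}$$
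2. If every $\mathcal W^\nu(p)\setminus\{p\}$ is transversal to every $\mathcal W^s(q)$, $q\in\mathcal U$, then $\lambda_A(p)=\lambda_{\overline A}(p)$.
3. If $p$ has type 1, then
$$d(x,\Gamma_t)\asymp e^{-\lambda(p)t}\delta(t). \tag{9}$$

In the matched case $\delta(t)\le e^{-(\mu(p)+o(1))t}$, with equality for $x$ outside a lower-dimensional submanifold of $\mathcal W^s(p)$ [19, Ch. 13]. So placing the level at $V(p)$ adds at least $\mu(p)$ to both exponents in (8).

Theorem 4 also shows that (4) is sharp. Suppose the minimum in (4) is attained at a type-1 UEP that lies in the interior of $K$ and is either matched or above the level. Then (5) fails for every $\rho>\rho_l(K)$.

**Example 2** (*Both exponents in (8) occur*). Let $\dot x_1=-\alpha_1\sin x_1$ and $\dot x_2=-\alpha_2\sin x_2$, with $0<\alpha_1<\alpha_2$, and let $V=2-\cos x_1-\cos x_2$. The origin has $A=(-\pi,\pi)^2$, and both assumptions hold. At $p=(\pi,\pi)$ we have $\lambda_A=\alpha_1$ and $\lambda_{\overline A}=\alpha_2$.

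For $0<l<2$, the level set avoids the edge $x_1=\pi$, so $d(p,\Gamma_t)\ge ce^{-\alpha_1t}$. For $2<l<4$, it crosses that edge, so $d(p,\Gamma_t)\le Ce^{-\alpha_2t}$. By (8), the exponents are $\alpha_1$ and $\alpha_2$ respectively.

## IV. CONSEQUENCES FOR THE EXPANSION ALGORITHMS

Let $x_F(\tau)$, $\tau\ge0$, be a $C^1$ fault-on trajectory. Suppose it lies in $A$ for $\tau<\tau_c$, where $\tau_c>0$, and that its exit point $x=x_F(\tau_c)$ lies in $\mathcal W^s(p)$ with $p\in\mathcal U$. Thus $\tau_c$ is the CCT and $p$ is the controlling UEP. The expanded estimate is
$$\tau(t)=\inf\{\tau\ge0:V(\phi_t\,x_F(\tau))\ge l\}.$$
Under Assumption 2, this is the output of [1, Algorithm 2] with the exact flow in place of the Runge–Kutta map.

**Corollary 5** (*Error of the CCT estimate*): Let Assumption 1 hold.
1. Suppose that $p$ has type 1, that $x_F$ crosses $\mathcal W^s(p)$ transversally at $x$, and that either case of Theorem 4 applies. Then
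$$\tau_c-\tau(t)\asymp e^{-\lambda(p)t}\delta(t).$$
2. Suppose that Assumption 2 holds and $V(p)<l$. Then $\tau(t)$ is nondecreasing, and there is $\eta>0$ with $\tau(t)\ge\tau_c+\eta$ for all large $t$.

By part 1), any continuous $V$ with $V(x_s)<l<V(p)$ gives an eventually conservative and exponentially convergent estimate at such an exit. Part 2) shows that, with an exact energy function, expansion cannot repair an over-optimistic level.

## V. CASE STUDIES

Both models below are taken to satisfy Assumption 1.

### A. Reduced Three-Machine Model

The system in [1, Example 1] has the form $\dot x=-\frac12\nabla V$, so $V$ is nondegenerate at every hyperbolic equilibrium. At the controlling UEP $p\approx(0.0467,-3.1683)$ of [1, Example 4],
$$Df(p)\approx\begin{pmatrix}-0.500&-0.499\\-0.499&0.998\end{pmatrix},\qquad\lambda\approx1.15,\quad\mu\approx0.65 .$$
On $\mathcal W^s(p)\setminus\{p\}$ the exponent is about $1.15$ for every level in $(V(x_s),V(p))$, and about $1.80$ at the level $V(p)$.

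### B. Lossless Swing Model

Consider $M\ddot\theta+D\dot\theta+\nabla\Pi(\theta)=0$, with $M$ and $D$ positive definite and angles measured from an infinite bus. Let $\omega=\dot\theta$ and $V=\frac12\omega^\top M\omega+\Pi(\theta)$.

At a hyperbolic equilibrium, the quadratic part $Q$ of $V$ obeys $\dot Q=-\omega^\top D\omega$ along the linearized flow. A linearized solution with $\omega\equiv0$ is constant, hence zero. Integrating forward on $E^s$ and backward on $E^u$ shows that $V$ is nondegenerate. So the controlling UEP is always matched at its own energy level.

Suppose $D=\alpha M$. The eigenvalues are then $-\alpha/2\pm\sqrt{\alpha^2/4-\xi_j}$, where the $\xi_j$ are the eigenvalues of $M^{-1}\nabla^2\Pi$. If there are at least two machines, $\xi_1<0$, and all other $\xi_j$ exceed $\alpha^2/4$, then
$$\lambda=\sqrt{\alpha^2/4+|\xi_1|}-\alpha/2,\qquad \lambda+\mu=\sqrt{\alpha^2/4+|\xi_1|}.$$
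In this range, damping lowers the exponent at conservative levels and raises it at the controlling UEP level.

## VI. CONCLUDING REMARKS

Under Assumption 1, expanded level sets converge exponentially to $\Lambda_l$, uniformly on compact sets. An energy function is needed only at countably many levels. For a nondegenerate energy function, the level through a UEP gains the stable decay rate at that UEP.

All results concern the exact flow, and the constants are not explicit. Discretization error and closed orbits on the boundary are not treated. When $\lambda_A<\lambda_{\overline A}$, the pointwise exponent is bracketed but not determined.

## APPENDIX: PROOFS

Assumption 1 holds throughout. Constants $C,c>0$ may change from line to line, but do not depend on the index $i$ or on time. We pass to subsequences without relabeling.

**Property A.1** [14], [15]. Let $p$ be a hyperbolic equilibrium and $J=Df(p)$.

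1. There are local stable and unstable $C^1$ discs at $p$, tangent to $E^s$ and $E^u$. Their interiors contain every point whose forward, respectively backward, orbit stays in a small ball about $p$. On the stable disc, $|\phi_sz-p|\le C_{\mu'}e^{-\mu's}$ for each $\mu'<\mu(p)$.
2. Let $\nu>0$ not be the real part of an eigenvalue, and let $E^+$ be the spectral subspace for real parts above $\nu$. Then $\mathcal W^\nu(p)$ is an immersed $C^1$ manifold tangent to $E^+$, and it depends on $\nu$ only through $E^+$. It equals $\mathcal W^u(p)$ if $\nu<\lambda(p)$. If $f(z)-J(z-p)$ has a small enough global Lipschitz constant, then $\mathcal W^\nu(p)$ is a graph over all of $E^+$. In that case $v$ is tangent to it at $w$ exactly when $D\phi_{-s}(w)v=O(e^{-\nu s})$.
3. (Inclination lemma.) The forward images of a disc meeting $\mathcal W^s(p)$ transversally accumulate at every point of $\mathcal W^u(p)$. If $L$ is a complement of $T_x\mathcal W^s(p)$, then $D\phi_s(x)L\to E^u$ as $s\to\infty$.

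We often use the following construction. Let $y_i\to x\in\mathcal W^s(p)$, let $B_r$ be a small closed ball about $p$, and choose $T$ with $\phi_sx\in B_{r/2}$ for $s\ge T$. The *escape times* are
$$s_i=\inf\{s\ge T:|\phi_sy_i-p|\ge r\}\le\infty .$$
They tend to infinity, and $s_i=\infty$ implies $y_i\in\mathcal W^s(p)$. If finite times $\sigma_i\le s_i$ tend to infinity, every limit point of $\phi_{\sigma_i}y_i$ has its backward orbit in $B_r$, so it lies in $\mathcal W^u(p)$. For $\sigma_i=s_i$, such a limit differs from $p$ and is called an *escape point*.

### A. Proof of Theorem 1 and Lemma 2

If $p\to q$, the tangent spaces of $\mathcal W^u(p)$ and $\mathcal W^s(q)$ along a connecting orbit span $\mathbb R^n$ and share the vector $f$. Hence $k(q)<k(p)$. All inductions below are on the type. For type 1, the alternative that produces a UEP of lower type cannot occur.

*Theorem 1.* Take $y_i\in A$ tending to $p$, and an escape point $x'\in\mathcal W^u(p)\cap\overline A$. If $x'\notin A$, then $x'\in\mathcal W^s(q)$ with $p\to q$. By induction, $\mathcal W^u(q)$ meets the open invariant set $A$. By the inclination lemma, so does $\mathcal W^u(p)$. Thus $\mathcal W^u(p)\cap A\neq\emptyset$ in all cases. The inclination lemma now gives:

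(∗) Every disc that meets some $\mathcal W^s(p)$, $p\in\mathcal U$, transversally also meets $A$.

In particular $\mathcal W^s(p)\subset\partial A$. The reverse inclusion follows from Assumption 1.3.

*Lemma 2, part 1).* If $p\to q$, the inclination lemma puts $\mathcal W^u(q)\cap A$ in the closure of $\mathcal W^u(p)\cap A$. So $m(q)\le m(p)$. By (∗), that closure also contains $\mathcal W^u(p)\cap\overline A$. Hence
$$V\le m(p)\quad\text{on }\mathcal W^u(p)\cap\overline A. \tag{A.1}$$

*Part 2).* Call $(y_i,t_i)$ an *$l$-sequence* if $t_i\to\infty$ and either all $y_i\in\Lambda_l$ or all $y_i\in\Gamma_{t_i}$. Suppose such a sequence has $y_i\to x$. Then $x\in\partial A$, because $x\in A$ would give $y_i\in A$ and $V(\phi_{t_i}y_i)\to V(x_s)<l$. Let $x\in\mathcal W^s(p)$. We prove $m(p)\ge l$ by induction. Along a subsequence, one of three cases holds.

- $y_i\in\Lambda_l$ and $s_i=\infty$. Then $y_i\in\mathcal W^s(p)$, so $m(p)\ge l$.
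- $y_i\in\Gamma_{t_i}$ and $t_i-s_i$ is bounded above. Then $\phi_{t_i}y_i$ has a limit point in $\mathcal W^u(p)\cap\overline A$, and (A.1) applies.
- $s_i<\infty$, and either $y_i\in\Lambda_l$ or $t_i-s_i\to\infty$. Then the points $\phi_{s_i}y_i$ form an $l$-sequence, with times $t_i$ or $t_i-s_i$ respectively. An escape point lies in some $\mathcal W^s(q)$ with $p\to q$. By induction, $m(p)\ge m(q)\ge l$.

*Part 3).* Every convergent sequence in $\partial A$ has a subsequence in a single stable manifold. Indeed, either $s_i=\infty$ infinitely often, or induction applies at an escape point. So a compact subset of $\partial A$ meets only finitely many stable manifolds.

Apply this to $K\cap\partial A$. Apply it also to the compact set of points of $\partial A\cap\partial B_r$ with backward orbit in $B_r$, which meets every connecting orbit from $p$. Thus there are finitely many starting UEPs, and each UEP has finitely many successors. Chains have fewer than $n$ steps, so $\mathcal U_l(K)$ is finite. ∎

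### B. Two Local Lemmas

Translate $p\in\mathcal U$ to the origin. Fix $\nu>0$ that is not the real part of an eigenvalue of $J$. Write $z=z^++z^-$ for the spectral splitting $E^+\oplus E^-$ at $\nu$. Choose an inner product with $E^+\perp E^-$, and $\gamma>0$, such that
$$\langle Jz^+,z^+\rangle\ge(\nu+2\gamma)|z^+|^2,\qquad\langle Jz^-,z^-\rangle\le(\nu-2\gamma)|z^-|^2 .$$
For $\kappa\in(0,1]$, let $\mathcal C=\{|z^-|\le\kappa|z^+|\}$.

For small $r$, a cutoff gives a *modified field* $Jz+g(z)$ equal to $f$ on $B_{7r}$. We can make $\operatorname{Lip}g\le\kappa\gamma/2$, and small enough for Property A.1.2. A nonzero difference $\Delta$ of two modified solutions satisfies
$$\begin{aligned}\tfrac{d}{ds}|\Delta^+|&\ge(\nu+\gamma)|\Delta^+|&&\text{where }|\Delta^-|\le\kappa|\Delta^+|,\\ \tfrac{d}{ds}|\Delta^-|&\le(\nu-\gamma)|\Delta^-|&&\text{where }|\Delta^-|\ge\kappa|\Delta^+|.\end{aligned} \tag{A.2}$$
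Consequently $\Delta$ never leaves $\mathcal C$ after entering it. Up to constant factors, it grows at rate at most $\nu$ before entry and at least $\nu$ afterwards.

Suppose $k(p)=1$ and $\nu<\lambda(p)$. Let $z$ and $z+\Delta$ be solutions in $B_{6r}$ on $[s',s]$, with $z$ on the stable disc and $0\neq\Delta\in\mathcal C$. Since $f$ is $C^2$,
$$\tfrac d{ds}\log|\Delta^+|=\lambda(p)+O(|z|+|\Delta|).$$
The error has a uniformly bounded integral, since $z$ decays exponentially forward and $\Delta$ decays exponentially backward. Therefore
$$c\,e^{\lambda(p)(s-s')}|\Delta(s')|\le|\Delta(s)|\le Ce^{\lambda(p)(s-s')}|\Delta(s')|. \tag{A.3}$$

If $p$ is matched, the Hessian is negative definite on $E^u\supset E^+$. Choose $\kappa$, and then $r$, so small that $V<l$ at every nonzero point of $B_{6r}$ that lies on the unstable disc or satisfies $|z^-|\le2\kappa|z^+|$. If $\Delta\in\mathcal C$ and $|\Delta|$ exceeds a large multiple of $|z|$, then $z+\Delta$ is a nonzero point of this wider cone. Hence
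$$z+\Delta\in B_{6r},\quad\Delta\in\mathcal C,\quad V(z+\Delta)\ge l\quad\Longrightarrow\quad|\Delta|\le C|z|. \tag{A.4}$$

A *transverse family at* $x\in\mathcal W^s(p)$ is a sequence of $C^1$ maps $h_i$, from a fixed ball about $0$ in a Euclidean space to $\mathbb R^n$, that converges in $C^1$ to a map $h$ with
$$h(0)=x,\qquad\operatorname{Im}Dh(0)+T_x\mathcal W^s(p)=\mathbb R^n .$$
Put $y_i=h_i(0)$ and $\Delta_a(s)=\phi_sh_i(a)-\phi_sy_i$, and let $s_i$ be the escape times of $y_i$.

**Lemma A.2.** Let $E^+\neq0$ and let $(h_i)$ be a transverse family. There are $T$, $\sigma_0$, and a ball $P$ about $0$ in a parameter subspace of dimension $\dim E^+$, such that the following hold for large $i$.

1. If $a\in P$ and the orbits of $h_i(a)$ and $y_i$ stay in $B_{6r}$ on $[T,s]$, then $\Delta_a(s)\in\mathcal C$ and
$$|a|\le Ce^{-\nu s}|\Delta_a(s)|. \tag{A.5}$$
2. For finite $\sigma\in[\sigma_0,s_i]$ and $u\in E^+$ with $|u|\le3r$, there is $a=a_i(\sigma,u)\in P$, continuous in $(\sigma,u)$, with $\Delta_a(\sigma)^+=u$. The orbit of $h_i(a)$ stays in $B_{6r}$ on $[T,\sigma]$.
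3. Put $H_{i,\sigma}(u)=\phi_\sigma h_i(a_i(\sigma,u))$. Suppose $\sigma_i\le s_i$, $\sigma_i\to\infty$ and $\phi_{\sigma_i}y_i\to z\in\mathcal W^\nu(p)$. Then $H_{i,\sigma_i}$ converges in $C^1$ to a parametrization $H$ of a disc of $\mathcal W^\nu(p)$. Moreover, $H(w^+-z^+)=w$ for each $w\in\mathcal W^\nu(p)$ with backward orbit in $B_r$.

*Proof.* 1) Choose a parameter subspace that $Dh(0)$ maps isomorphically onto a complement of $T_x\mathcal W^s(p)$. For large $T$, its image under $D(\phi_T\circ h)(0)$ is close to $E^u$. So it has a subspace whose image is a graph over $E^+$ of slope below $\kappa/2$.

On a small ball $P$ in that subspace, and for large $i$, the maps $F_i=\phi_T\circ h_i$ satisfy
$$F_i(a)-F_i(a')\in\mathcal C,\qquad|a-a'|\le C|F_i(a)-F_i(a')|.$$
Now (A.2) gives 1).

2) By the inverse function theorem, $F_i(P)$ contains a $C^1$, $\kappa$-Lipschitz graph over a ball of fixed radius $\eta$ about $F_i(0)^+$. Extend it to a $\kappa$-Lipschitz graph over $E^+$ by projecting onto that ball.

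Flow this graph with the modified field from time $T$ to time $\sigma$. By (A.2), the induced map on $E^+$ does not decrease distances. It is therefore injective with closed range, and it is onto by invariance of domain. So exactly one solution from the graph has $\Delta^+(\sigma)=u$, where $\Delta$ is its difference from the orbit of $y_i$. It satisfies
$$|\Delta(s)|\le\sqrt2\,e^{-\nu(\sigma-s)}|u|\le5r,\qquad T\le s\le\sigma. \tag{A.6}$$
Thus it stays in $B_{6r}$ and solves (1). If $5re^{-\nu(\sigma_0-T)}<\eta$, it starts on the original graph. Uniqueness and the implicit function theorem make $a_i$ a $C^1$ function of $(\sigma,u)$.

3) Let $\widetilde W$ be the strong unstable graph of the modified field. It contains $z$. Let $H(u)$ be its point with $E^+$-coordinate $z^++u$.

Suppose $u_i\to u$. By (A.6), any limit point of $H_{i,\sigma_i}(u_i)$ has a backward orbit in $B_{6r}$ within $5re^{-\nu s}$ of that of $z$. So it lies in both $\mathcal W^\nu(p)$ and $\widetilde W$, and it equals $H(u)$.

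Tangent vectors to the graphs are limits of secants, so they obey the same cone and decay estimates. For $e\in E^+$, any limit point $v$ of the bounded sequence $DH_{i,\sigma_i}(u_i)e$ thus has $v^+=e$ and $D\phi_{-s}(H(u))v=O(e^{-\nu s})$. By Property A.1.2, $v=DH(u)e$. This proves $C^1$ convergence.

Finally, each $w$ in the statement lies in $\widetilde W$ and has $|w^+-z^+|\le2r$. ∎

**Lemma A.3.** Let $(h_i)$ be a transverse family with all $s_i=\infty$. Let $t_i\to\infty$ and $w\in\mathcal W^\nu(p)\cap A$. Suppose that either

(a) $V>l$ somewhere on the orbit of $w$, or

(b) Assumption 2 holds and $V(p)=l$.

Then for large $i$ there is $b_i$ with $h_i(b_i)\in\Gamma_{t_i}$ and $|b_i|\le Ce^{-\nu t_i}\delta_i$. Here $\delta_i=|\phi_{t_i}y_i|$ if $p$ is matched, and $\delta_i=1$ otherwise. If $k(p)=1$, the bound holds with $\lambda(p)$ in place of $\nu$.

*Proof.* Move $w$ back along its orbit until its backward orbit lies in $B_r$. In case (a), arrange also that $V(\phi_{T_1}w)>l$ for some $T_1\ge0$. Take a closed ball $O\subset A$ about $w$, with $V>l$ on $\phi_{T_1}(O)$ in case (a). Choose $T_2$ with $V<l$ on $\phi_s(O)$ for all $s\ge T_2$.

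The orbits of the $y_i$ tend to $0$ uniformly. By Lemma A.2.3 with $z=0$, we have $H_{i,\sigma}(w^+)\in O$ whenever both $i$ and $\sigma$ are large. Put $b_i(\sigma)=a_i(\sigma,w^+)$ and $b_i(\infty)=0$. By (A.5), $|b_i(\sigma)|\le Ce^{-\nu\sigma}$. Thus $\sigma\mapsto h_i(b_i(\sigma))$ is a path in $\overline A$, continuous up to $\sigma=\infty$.

The function $\psi_i(\sigma)=V(\phi_{t_i}h_i(b_i(\sigma)))$ satisfies $\psi_i(t_i-T_2)<l$. In case (a), $\psi_i(t_i-T_1)>l$. In case (b), $\psi_i(\infty)\ge V(p)=l$. So $\psi_i(\sigma)=l$ for some $\sigma\in[t_i-T_2,\infty]$. Then $b_i=b_i(\sigma)$ satisfies the claim with $\delta_i=1$.

If $p$ is matched, then $V(w)<l$, and after shrinking $O$ we may take $T_2=0$. Then $\sigma\ge t_i$, and (A.4) gives $|\Delta_{b_i}(t_i)|\le C|\phi_{t_i}y_i|$. Apply (A.5) with $s=t_i$.

For type 1, (A.3) allows $\lambda(p)$ in place of $\nu$ in each use of (A.5). ∎

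### C. Proof of Theorem 3

We prove a stronger statement that can be passed along connecting orbits.

*Claim.* Let $(h_i)$ be a transverse family at $x\in\mathcal W^s(p)$, $p\in\mathcal U$, such that $(y_i,t_i)$ is an $l$-sequence. Let the hypotheses of Theorem 3 hold for $K=\{x\}$ and the exponent $\rho$. Then, along a subsequence, there are $a_i,b_i=O(e^{-\rho t_i})$ with $h_i(a_i)\in\Lambda_l$ and $h_i(b_i)\in\Gamma_{t_i}$.

We use induction on $k(p)$. By Lemma 2, $m(p)\ge l$, so $\rho<\rho_l(p)$. If $p$ is not matched, take $\nu=\rho$. If it is matched, take $\nu\in(0,\lambda(p))$ and $\mu'\in(0,\mu(p))$ with $\nu+\mu'\ge\rho$. In both cases $E^+=E^u$.

*Step 1: reduction to two cases.* If $p$ is matched, then $s_i>t_i$ for large $i$. Indeed, Assumption 2 gives $V(\phi_sy_i)\ge l$ for $s\le t_i$, whereas every escape point has $V<l$. In general we may assume that either $s_i\ge t_i-T_0$ for a constant $T_0$, or $t_i-s_i\to\infty$. A matched $p$ falls in the first case, with $T_0=0$.

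*Step 2: the case $s_i\ge t_i-T_0$.* The map $\phi_T\circ h|_P$ meets the stable disc transversally at parameter $0$, in complementary dimension. Hence there are $a_i^*\to0$, unique in a fixed neighborhood of $0$ in $P$, with $\phi_Th_i(a_i^*)$ on that disc. By uniform decay on the disc, these orbits stay in the interior of $B_r$ for $s\ge T$ when $i$ is large.

Apply (A.5) at $s=t_i-T_0$. If $p$ is matched, apply also (A.4) with $z=\phi_{t_i}h_i(a_i^*)$ and $z+\Delta=\phi_{t_i}y_i$. This gives
$$|a_i^*|\le Ce^{-\nu t_i}\delta_i,\qquad\delta_i=\begin{cases}|\phi_{t_i}h_i(a_i^*)|\le Ce^{-\mu't_i},&p\text{ matched},\\1,&\text{otherwise}.\end{cases} \tag{A.7}$$
Since $\mathcal W^s(p)\subset\Lambda_l$, we can take $a_i=a_i^*$.

The shifted family $h_i(a_i^*+\cdot)$ is transverse at $x$ and has infinite escape times. If $m(p)>l$, some $w\in\mathcal W^u(p)\cap A$ satisfies (a) of Lemma A.3. If $m(p)=l$, the hypothesis of the theorem gives (b), and Theorem 1 supplies $w$. The lemma yields $b_i'=O(e^{-\nu t_i}\delta_i)$ with $h_i(a_i^*+b_i')\in\Gamma_{t_i}$. Take $b_i=a_i^*+b_i'$.

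*Step 3: the case $t_i-s_i\to\infty$.* Here $p$ is not matched, so $\nu=\rho$. The pairs $(\phi_{s_i}y_i,\,t_i-s_i)$ form an $l$-sequence. We may assume it converges to an escape point $x'$, and then $x'\in\mathcal W^s(q)$ with $p\to q$.

By Lemma A.2.3, $H_{i,s_i}$ converges in $C^1$ to a disc of $\mathcal W^u(p)$ centered at $x'$. By Assumption 1.2, it is a transverse family at $x'$. Also $k(q)<k(p)$ and $\mathcal U_l(\{x'\})\subset\mathcal U_l(\{x\})$. Induction therefore gives $u_i,u_i'=O(e^{-\rho(t_i-s_i)})$ with
$$H_{i,s_i}(u_i)\in\Lambda_l,\qquad H_{i,s_i}(u_i')\in\Gamma_{t_i-s_i}.$$
The map $h_i$ sends the parameters $a_i(s_i,u_i)$ and $a_i(s_i,u_i')$ into $\Lambda_l$ and $\Gamma_{t_i}$ respectively. By (A.5), both parameters are $O(e^{-\rho s_i}e^{-\rho(t_i-s_i)})$. This proves the Claim.

*Step 4: uniformity.* Suppose (5) or (6) fails. Then there is an $l$-sequence with $y_i\in K$ along which the corresponding distance, multiplied by $e^{\rho t_i}$, tends to infinity. We may assume $y_i\to x\in K$, and Lemma 2 gives $x\in\Lambda_l$. The Claim, applied to $h_i(a)=y_i+a$, gives a contradiction. ∎

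### D. Proof of Theorem 4

*Step 1: upper bounds.* Choose $\nu>0$ in $(\lambda_A(p)-\varepsilon,\lambda_A(p))$ that is not the real part of an eigenvalue, and choose $w\in\mathcal W^\nu(p)\cap A$. Condition (a) of Lemma A.3 holds if $V(p)>l$, and (b) holds if $p$ is matched. Apply the lemma to $h_i(a)=x+a$ and an arbitrary sequence $t_i\to\infty$. This proves the upper bounds in (8) and (9).

*Step 2: a separation estimate.* Let $y_i\in\Gamma_{t_i}$ tend to $x$, with $t_i\to\infty$. Put $\Delta_i(s)=\phi_sy_i-\phi_sx$ and $\hat t_i=\min(s_i,t_i)$. For small $r$ and large $i$,
$$|\Delta_i(\hat t_i)|\ge c\,\delta(t_i). \tag{A.8}$$
If $s_i\le t_i$, this holds because $|\Delta_i(s_i)|\ge r/2$ and $\delta$ is bounded.

Otherwise $V$ takes the value $l$ in $B_r$. For small $r$ this excludes $V(p)>l$, so $p$ is matched. The Hessian is positive definite on $E^s$, to which the stable disc is tangent. Hence $V(\phi_{t_i}x+\Delta)>l$ whenever $|\Delta|\le c|\phi_{t_i}x|$ and $i$ is large. This proves (A.8).

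*Step 3: lower bounds.* Choose $\nu\in(\lambda_{\overline A}(p),\lambda_{\overline A}(p)+\varepsilon)$ that is not the real part of an eigenvalue. If the lower bound in (8) fails, there are $t_i\to\infty$ and $y_i\in\Gamma_{t_i}$ with $|y_i-x|=o(e^{-\nu t_i}\delta(t_i))$.

Let $\sigma_i\ge T$ be the first time at which $\Delta_i\in\mathcal C$. By (A.2), for $T\le s\le\min(\sigma_i,\hat t_i)$,
$$|\Delta_i(s)|\le Ce^{\nu s}|y_i-x|=o(\delta(t_i)).$$
With (A.8), this gives $\sigma_i<\hat t_i$ and $|\Delta_i(\sigma_i)|\to0$. Growth inside the cone forces $s_i<\infty$. Since $|\Delta_i(s_i)|\ge r/2$, Gronwall's inequality gives $s_i-\sigma_i\to\infty$.

For fixed $s\ge0$ and large $i$, (A.2) now yields $|\Delta_i(s_i-s)|\le Ce^{-\nu s}$. Also $\phi_{s_i-s}x\to0$. An escape point $x'$ therefore satisfies $|\phi_{-s}x'|\le Ce^{-\nu s}$. So $x'\in\mathcal W^\nu(p)\cap\overline A$ and $x'\ne p$, contrary to $\nu>\lambda_{\overline A}(p)$.

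For type 1, use instead a cone with $\nu<\lambda(p)$. Apply (A.2) before entry into the cone and (A.3) after it. For every sequence as in Step 2, this gives $|\Delta_i(\hat t_i)|\le Ce^{\lambda(p)t_i}|y_i-x|$. With (A.8), the lower bound in (9) follows.

*Step 4: statement 2).* Suppose $\mathcal W^\nu(p)\setminus\{p\}$ meets $\partial A$. By hypothesis it meets some $\mathcal W^s(q)$ transversally, so it meets $A$ by (∗). Hence $\lambda_A(p)=\lambda_{\overline A}(p)$. ∎

### E. Proof of Corollary 5

For each $\tau'<\tau_c$, the compact arc $x_F([0,\tau'])$ is attracted to $x_s$ uniformly. So $V\circ\phi_t<l$ on this arc for large $t$.

1) For large $t$ we have $V(\phi_tx)\ge l$. Hence $\tau(t)\le\tau_c$, $\tau(t)\to\tau_c$, and $x_F(\tau(t))\in\Gamma_t$. Thus $d(x,\Gamma_t)\le C(\tau_c-\tau(t))$, and (9) gives the lower bound.

For the upper bound, take any $t_i\to\infty$. The maps $h_i(a)=x_F(\tau(t_i)+a)$ form a transverse family at $x$, and $\mathcal U_l(\{x\})=\{p\}$. Since $k(p)=1$, only the case of Step 2 in Appendix C can occur. Uniqueness there gives $a_i^*=\tau_c-\tau(t_i)$ and $h_i(a_i^*)=x$. By (A.3), estimate (A.7) holds with $\lambda(p)$ in place of $\nu$. So every sequence $t_i\to\infty$ has a subsequence on which $\tau_c-\tau(t_i)=O(e^{-\lambda(p)t_i}\delta(t_i))$. This is the upper bound.

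2) Assumption 2 makes $V\circ\phi_t$ nonincreasing in $t$, so $\tau(t)$ is nondecreasing. Choose $t_1$ with $V(\phi_{t_1}x)<l$. By continuity and monotonicity, there is $\eta\in(0,\tau_c)$ such that $V(\phi_tx_F(\tau))<l$ whenever $|\tau-\tau_c|\le\eta$ and $t\ge t_1$. Together with the opening observation for $\tau'=\tau_c-\eta$, this gives $\tau(t)\ge\tau_c+\eta$ for large $t$. ∎
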